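# Recovering Odds Ratios under Selection Bias and Hidden Confounding: A Complete Criterion for Regular Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

An odds ratio can survive a sampling process that distorts the distribution from which it is computed. Bareinboim and Pearl (2012) gave a graphical condition for this, for a treatment that is a parent of the outcome and for pre-treatment covariates. We treat arbitrary acyclic diagrams with hidden variables, arbitrary covariates and interventions, and odds ratios of every order. We give a condition, testable in polynomial time, under which the population odds ratio is an explicit function of the selected distribution. When the condition fails, there is no differentiable recovery formula and no regular estimator. The condition is strictly more permissive than the earlier one even in the original setting, so the necessity claim of the earlier theorem is false. We also exhibit an odds ratio that the data determine but that has no regular estimator.

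## 1 Introduction

A sample is selection-biased when the chance that a unit is recorded depends on the variables under study. If $S=1$ marks the recorded units, the analyst sees $P(v\mid S=1)$ and wants a feature of the whole population. Case-control studies are the standard example.

Consider a treatment $X$ and an outcome $Y$ in the chain $X\to Y\to S$. Selection multiplies $P(x,y)$ by an unknown function of $y$. Risks change, but the function cancels from the odds ratio (OR), as Cornfield (1951) observed.

Didelez et al. (2010) extended this cancellation to graphs. Building on their work, Bareinboim and Pearl (2012, Theorem 1) considered graphs containing $X\to Y$ and a set $C$ of $X$-independent covariates. Their condition asks for measured variables $Z_1,\dots,Z_k$ such that each term of $Z_1,\dots,Z_k,S$ is d-separated from one of $X,Y$, given the other, $C$, and the earlier terms. It yields
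$$OR(X,Y\mid C)=OR(X,Y\mid C,Z_1,\dots,Z_k,S=1),$$
and it was also stated to be necessary. Confounding was handled separately, by the back-door criterion. Kenah (2023) gives related sufficient conditions in terms of potential outcomes.

Later work concentrated on whole distributions: conditional ones (Bareinboim et al., 2014) and interventional ones (Bareinboim and Tian, 2015; Correa et al., 2019). These results do not settle the OR problem, since even in the chain the OR is recoverable and $P(y\mid do(x))$ is not. Evans and Didelez (2015) obtain generic identification under assumptions on the state spaces. Abouei et al. (2024) and Chen and Mooij (2026) study effects within the selected population, which is a different target.

We ask which population odds ratios can be recovered by a formula, or estimated regularly, at every positive model of a given diagram.

### Contributions

Section 2 gives a necessary and sufficient condition and a single recovery formula (Theorem 1), followed by a polynomial-time test (Theorem 2). Selection and hidden confounding are treated together. No arrow $X\to Y$ is assumed, and the covariates are unrestricted.

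Section 3 gives recoveries that the earlier condition misses, including a five-node counterexample to its necessity. It also shows that under outcome-dependent selection, regular recovery of a causal OR given pre-treatment covariates requires those covariates to remove all confounding (Corollary 1).

Section 4 compares regular recovery with the weaker requirement that the data merely determine the OR (Theorem 3).

## 2 Odds ratios under selection and confounding

Let $G$ be an acyclic graph with directed and bidirected edges on $V\cup\{S\}$. The nodes of $V$ are measured, and $S$ is binary and childless. A *model* has one independent hidden variable for each bidirected edge, and a conditional probability table for each node given its measured and hidden parents.[^1] State spaces are finite but otherwise unrestricted. All models are *positive*, meaning that $P(v,S=1)>0$ for every $v$.[^2] The data distribution is $p(v)=P(v\mid S=1)$.

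A set $W$ is *connected* if the bidirected edges of the induced graph $G[W]$ connect it. Its maximal connected subsets are its *c-components*. Its *scope* is $W^+=(W\cup Pa(W))\setminus\{S\}$. Every node counts as its own ancestor.

Let $Q[W]$ be the product of the tables of the nodes in $W$, averaged over the hidden variables, with $S$ set to 1. It is a positive function of the variables in $W^+$, and $p\propto Q[V\cup\{S\}]$. We use two standard facts (Tian and Pearl, 2002).

* **(Q1)** $Q[W]$ is the product of $Q[E]$ over the c-components $E$ of $W$.
* **(Q2)** If $W'\subseteq W$, $S\notin W\setminus W'$, and no directed edge leads from $W\setminus W'$ to $W'$, then $\sum_{W\setminus W'}Q[W]=Q[W']$.

**Definition 1 (Odds ratio query).** A query consists of a nonempty set $T\subseteq V$, a set $C\subseteq V\setminus T$, and a set $I\subseteq O:=T\cup C$ of variables fixed by intervention. Choose two distinct levels $t_v^+,t_v^-$ for each $v\in T$, and a level $c$ of $C$. For a function $f$ of $O$, put
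$$\Delta f=\sum_{\eta\in\{\pm1\}^T}\Big(\prod_{v\in T}\eta_v\Big)f(t^\eta,c).$$
The odds ratio of the query is $e^\theta$, where
$$\theta=\Delta\log P\big(o_{O\setminus I}\mid do(o_I)\big).$$

The operator $\Delta$ annihilates any function that is free of some member of $T$. Familiar measures arise as follows.

| $T$ | $I$ | $e^\theta$ |
|---|---|---|
| $\{X,Y\}$ | $\emptyset$ | the conditional OR |
| $\{X,Y\}$ | $\{X\}$ | the $c$-specific causal OR |
| $\{X_1,X_2,Y\}$ | $\{X_1,X_2\}$ | the causal interaction OR |
| $\{X\}$, with $C=\{Y\}$ | $\{X\}$ | the causal risk ratio |

A *submodel* is a family $M_\varepsilon$ of positive models on fixed state spaces, with $\varepsilon$ near 0, whose probabilities are smooth in $\varepsilon$. Write $p_\varepsilon$ for its data distributions. An estimator $\hat\theta_n$ based on $n$ independent draws from $p$ is *regular* if, for every submodel and every real $s$, the law of
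$$\sqrt n\,\big(\hat\theta_n-\theta(M_{s/\sqrt n})\big)\quad\text{under }p_{s/\sqrt n}$$
converges to a limit that does not depend on $s$. This is the usual requirement of asymptotic efficiency theory (van der Vaart, 1998).

**Definition 2 (Recoverability).** A query is *regularly recoverable* if $\theta$ has a regular estimator for every choice of measured state spaces and levels. It is *plainly recoverable* if any two positive models with the same $p$ have the same $\theta$.

The second notion is the $G$-recoverability of Bareinboim and Pearl (2012). It is implied by the first.

Our condition compares the part of the graph that generates the query with the part that generates selection. For the former, let $D$ be the set of ancestors of $O\setminus I$ in $G[V\setminus I]$, and let $N=D\setminus O$. By (Q2),
$$P\big(o_{O\setminus I}\mid do(o_I)\big)=\sum_N Q[D].$$

**Definition 3 (Pieces and blocks).** The c-components of $D$ are called *pieces*. Two pieces are *linked* if their scopes share a node of $N$. A *block* is the union of the pieces in one class of the equivalence relation generated by linking. A block is *active* if its scope contains $T$. Let $B$ be the union of the active blocks, and let $K=B\cap N$.

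A node of $N$ occurs in the scope of its own block only. In particular, every child in $D$ of a node of $K$ lies in $B$. The sum over $N$ therefore factors over blocks, and $\Delta$ removes the inactive ones:
$$\theta=\Delta\log\sum_K Q[B].\tag{1}$$

For the selection part, let $A=An(S)$. A c-component of $A$ is *inner* if it is contained in $D$, and *outer* otherwise. Let $q$ be the marginal of $p$ on $A\setminus\{S\}$, so that $q\propto Q[A]$. For any $W$, put
$$\rho_W=Q[W]\,/\,Q[W\cap A].$$

**Definition 4 (Selection hedge).** A selection hedge for a piece $F$ is a connected set $H\subseteq V\cup\{S\}$ with $H\supsetneq F$, such that every node of $H\setminus F$ belongs to $A$ or has a child in $H$.

This adapts the hedge of Shpitser and Pearl (2006). Abouei et al. (2024) use another adaptation for their target.

**Theorem 1 (Regular recoverability).** *For every graph and every query, the following are equivalent.*

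*(a) The following three conditions hold.*

* ***(C1)*** *No piece contained in $B$ has a selection hedge.*
* ***(C2)*** *No node of $K$ has a child in $A\setminus D$.*
* ***(C3)*** *There is no pair of an inner component $L$ and an outer component $E$ with $T\subseteq L^+\cap E^+$.*

*(b) Some expression built from $p$ by sums, products, quotients and evaluation at fixed levels equals $e^\theta$ in every positive model.*

*(c) For every choice of measured state spaces and levels, some differentiable function $\Phi$ on the positive distributions satisfies $\theta=\Phi(p)$ in every positive model.*

*(d) The query is regularly recoverable.*

*When they hold,*
$$\theta=\Delta\log\sum_K\Big(q\prod_{\text{pieces }F\subseteq B}\rho_F\Big)\;-\;\delta\,\Delta\log q.\tag{2}$$
*Here $\delta=1$ if the scope of some outer component contains $T$, and $\delta=0$ otherwise. Variables outside $O$ that are not summed are held at one arbitrary configuration, the same in both terms. Each $\rho_F$ is obtained from $p$ by the procedure below.*

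*Proof.* See Appendix. □

Condition (C1) keeps the mechanisms relevant to the query separate from other mechanisms. Condition (C2) prevents selection from reweighting a variable that must be averaged out. Condition (C3) prevents a $T$-interaction in the data from having two possible sources, only one of which belongs to the query.

Although (C1) quantifies over exponentially many sets, no search is needed.

**Theorem 2.** *The procedure below succeeds on a piece $F$ if and only if $F$ has no selection hedge, and it then expresses $\rho_F$ in terms of $p$. Conditions (C1)–(C3) can be decided in time $O(|V|^2(|V|+m))$, where $m$ is the number of edges.*

**Procedure (Ratio reduction)**

1. Set $H=V\cup\{S\}$ and $\rho_H=p/q$.
2. List $H\setminus A$ in topological order as $v_1,\dots,v_l$, and put $\rho^{(j)}=\sum_{v_{j+1},\dots,v_l}\rho_H$. Let $H'$ be the c-component of $H$ containing $F$. Set $\rho_{H'}=\prod_{j:\,v_j\in H'}\rho^{(j)}/\rho^{(j-1)}$.
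3. Let $H''$ be the set of ancestors of $F\cup(H'\cap A)$ in $G[H']$. Set $\rho_{H''}=\sum_{H'\setminus H''}\rho_{H'}$.
4. If $H''\ne H$, replace $H$ by $H''$ and return to step 2. Otherwise, return $\rho_H$ if $H=F$, and fail if $H\neq F$.

*Proof.* See Appendix. □

The alternation of c-components and ancestral sets comes from Tian and Pearl (2002), and Bareinboim and Tian (2015) used it under selection. Here it is applied to the ratio $\rho_F$, which can be recoverable when $Q[F]$ is not.

## 3 Recovery beyond collapsibility

Whenever the condition of Bareinboim and Pearl (2012) holds, it supplies an expression as in (b), so (C1)–(C3) hold too. The converse fails.

**A covariate that must be summed out.** Take the graph
$$X\to Y\to S,\qquad X\to W\to S,\qquad W\leftrightarrow C\leftrightarrow S,$$
and the query $OR(X,Y\mid C)$. The graph contains $X\to Y$, and $C$ is a pre-treatment covariate independent of $X$.

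The earlier condition fails. The node $Y$ is adjacent to $S$. Given $\{Y,C\}$ the path $X\to W\to S$ is open, and given $\{Y,C,W\}$ the path $X\to W\leftrightarrow C\leftrightarrow S$ is open.

However, $B=\{Y\}$ and $K=\emptyset$. The outer components are $\{W\}$ and $\{S\}$, with scopes $\{X,W\}$ and $\{Y,W\}$. Theorem 1 applies and gives
$$OR(X,Y\mid c)=OR(X,Y\mid w,S=1).$$
This can be checked directly, since $C$ is independent of $(X,Y)$ and $p(x,y,w)\propto P(x,y)P(w\mid x)P(S=1\mid w,y)$.

Thus the "only if" part of Theorem 1 of Bareinboim and Pearl (2012) is false. Its proof uses the selected distribution as a second population distribution, but that distribution need not be compatible with the graph.

The example does not depend on $C$ being irrelevant. Add $C\to C'\leftarrow M\to Y$ and ask for $OR(X,Y\mid c,c')$, which in general varies with $c$. The same paths defeat the earlier condition, while (2) gives $\theta=\Delta\log\sum_m p(x,y,w,m)\,p(c'\mid c,m)$.

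**Selection on both treatment and outcome.** In $X\to M\to Y$ with $X\to S\leftarrow Y$, we have $K=\{M\}$ and $\delta=1$. Hence
$$OR(X,Y)=\frac{OR(X,Y\mid S=1)}{OR(X,Y\mid m,S=1)}.$$

**A confounded intervention.** Extend $X\to Y\to S$ by a later outcome $W$ with $X\to W\leftarrow Y$, and by a second treatment $Z$ with $Z\to M\to W$ and $Z\leftrightarrow W$. Take $T=\{X,Y\}$, $C=\{Z,W\}$ and $I=\{X,Z\}$. On the piece $\{W\}$, the procedure passes through $\{Z,W\}$ and succeeds. The log OR of $P(y\mid w,do(x,z))$ is
$$\Delta\log\Big[p(x,y)\sum_m p(m\mid z)\sum_{z'}p(z')\,p(w\mid x,y,m,z')\Big].$$
This combines the front-door formula with Cornfield's cancellation.

**Interactions.** Suppose that $X_i\to Y$, $X_i\to W_i\leftarrow Y$ and $W_i\to S$ for $i=1,2$. The OR of $Y$ with either exposure, given the other, violates (C3). The third-order OR of $X_1,X_2,Y$ satisfies all three conditions. Morimoto et al. (2003) noted this kind of robustness for gene-environment interactions.

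Theorem 1 also gives negative results. The next one rules out a front-door formula for the causal OR of an outcome that influences selection.

**Corollary 1.** *Let $X$ be an ancestor of $Y$, let $Y$ be an ancestor of $S$, and let $C$ contain no descendant of $X$. The $c$-specific causal OR is regularly recoverable if and only if $OR(X,Y\mid C)$ is regularly recoverable and $P(y\mid do(x),c)=P(y\mid x,c)$ in every positive model.*

*Proof.* See Appendix. □

## 4 Regular and plain recoverability

The two notions in Definition 2 differ. For queries without interventions, only (C3) can separate them.

**Theorem 3.** *Let $I=\emptyset$.*

*(i) If (C1) or (C2) fails, the query is not plainly recoverable. Plain and regular recoverability therefore coincide whenever (C3) holds, and in particular whenever $T\not\subseteq An(S)$.*

*(ii) In the graph*
$$X\to Y,\qquad X\to W_1\leftrightarrow W_2\leftarrow Y,\qquad W_1\to W_3\to S\leftarrow W_2,$$
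*the ratio $OR(X,Y)$ is plainly recoverable but not regularly recoverable.*

*Proof.* See Appendix. □

### Remarks on the scope of the results

We do not characterize plain recoverability in every graph. By Theorem 1, any further plainly recoverable query has neither a differentiable formula nor a regular estimator.

Necessity in Theorem 1 is nonparametric. The proof chooses the state spaces, and it may give more than two values to any variable, including $X$ and $Y$. Knowing that particular variables are binary, or excluding exceptional distributions as Evans and Didelez (2015) do, may permit more. Formula (2) itself holds for all finite state spaces.

## 5 Conclusion

Three graphical conditions decide whether an observational or causal odds ratio of any order can be regularly recovered from selected data with hidden variables. They can be tested in polynomial time, and one formula covers every positive case. The result extends the sufficient condition of Bareinboim and Pearl (2012) and replaces its necessity claim with one that holds against all differentiable formulas and all regular estimators.

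## Appendix – Proofs

### Theorem 1

**(a) ⇒ (b).** If a bidirected edge joined a piece $F\subseteq B$ to a node $v\in A\setminus F$, then $F\cup\{v\}$ would be a selection hedge. By (C1), $B\cap A$ is therefore a union of c-components of $A$, all of them inner. So (Q1) gives
$$q\propto Q[B\cap A]\,Q[A\setminus B],\qquad Q[B]=Q[B\cap A]\prod_{F\subseteq B}\rho_F.$$
By (C2), a child in $A$ of a node of $K$ lies in $D$, and hence in $B$. Thus $Q[A\setminus B]$ is free of $K$. By (1), the first term of (2) equals
$$\theta+\Delta\log Q[A\setminus B].$$

An inner component whose scope contains $T$ lies in a piece whose scope contains $T$, and hence lies in $B$. So only outer components can contribute to $\Delta\log Q[A\setminus B]$. If $\delta=0$, none does.

If $\delta=1$, then (C3) says that no inner scope contains $T$. Hence $\Delta\log Q[B\cap A]=0$, and $\Delta\log Q[A\setminus B]=\Delta\log q$.

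This proves (2). Theorem 2, whose proof is independent of this one, expresses each $\rho_F$ in terms of $p$.

**(b) ⇒ (c).** The expression is positive and smooth on positive distributions, so its logarithm is smooth.

**(c) ⇒ (d).** Use $\Phi(\hat p_n)$, where $\hat p_n$ is the empirical distribution, and use 0 if a cell is empty. Under $p_{s/\sqrt n}$, both $\hat p_n-p_0$ and $p_{s/\sqrt n}-p_0$ are $O_P(n^{-1/2})$. Therefore
$$\sqrt n\big(\Phi(\hat p_n)-\Phi(p_{s/\sqrt n})\big)=d\Phi_{p_0}\big(\sqrt n(\hat p_n-p_{s/\sqrt n})\big)+o_P(1).$$
The multinomial central limit theorem gives a normal limit that is free of $s$.

**(d) ⇒ (a).** The *score* of a submodel is $h=\partial_\varepsilon\log p_\varepsilon|_{0}$. Its *slope* is $\kappa=\partial_\varepsilon\theta(M_\varepsilon)|_0$. When (a) fails, we will construct a linear relation among scores that the slopes violate.

The following lemma shows that this suffices. It is a form of the principle that regularity forces differentiability (van der Vaart, 1991; see also Hirano and Porter, 2012). We include a proof because our scores need not form a convex set.

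**Lemma 1.** *Suppose finitely many submodels have the same $p_0$, with scores $h_j$ and slopes $\kappa_j$. If there are reals $c_j$ such that $\sum c_jh_j$ is constant and $\sum c_j\kappa_j\ne0$, then no regular estimator exists.*

*Proof.* Scores have mean zero under $p_0$, so the constant is zero. Suppose $\hat\theta_n$ is regular. Taking $s=0$ shows that all the submodels have the same value $\theta_0$ at $\varepsilon=0$.

For the sample $V^{(1)},\dots,V^{(n)}$, put $Z_n=\sqrt n(\hat\theta_n-\theta_0)$ and $\Gamma_{n,j}=n^{-1/2}\sum_{i}h_j(V^{(i)})$. Under $p_0$ these are tight, so along a subsequence they converge jointly to $(Z,(\Gamma_j))$. Each $\Gamma_j$ is centered normal with variance $\gamma_j=\mathbb E_{p_0}h_j^2$, and $\sum c_j\Gamma_j=0$.

In submodel $j$, the log likelihood ratio of $p_{s/\sqrt n}$ to $p_0$ is $s\Gamma_{n,j}-s^2\gamma_j/2+o_P(1)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $Z_n$ under these alternatives is the law of $Z$ reweighted by $\exp(s\Gamma_j-s^2\gamma_j/2)$. By regularity, it is also the law of $Z+s\kappa_j$. Hence, for all real $s,u$,
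$$\mathbb E\,e^{iuZ+s\Gamma_j-s^2\gamma_j/2}=e^{ius\kappa_j}\,\mathbb E\,e^{iuZ}.$$
The normal tails allow differentiation at $s=0$, which gives $\mathbb E[\Gamma_je^{iuZ}]=iu\kappa_j\,\mathbb Ee^{iuZ}$. Multiply by $c_j$ and sum. The left side vanishes, while the right side is nonzero for small $u\neq0$. □

#### The models

A *sign* is a variable with values $\pm1$. Each node will carry finitely many signs. The value of a measured node is its list of signs, and $S=1$ means that all signs on $S$ equal $+1$. A sign may depend on earlier signs on its own node, on signs on parent nodes, and on hidden signs placed on incident bidirected edges. Any such system is a model for $G$.

Every node $v$ first receives an independent fair sign $\sigma_v$. Write $\chi_J=\prod_{v\in J}\sigma_v$. The two levels of $v\in T$ have $\sigma_v=\pm1$ and all other signs $+1$. At the level $c$, all signs are $+1$. We call $\sum_NQ[D]$, evaluated at these levels, the *target*. Positive factors that are the same at all these levels do not affect $\theta$.

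We add signs through the devices below. Distinct devices generate distinct signs and use independent hidden signs, so each contributes its own factor to $Q[V\cup\{S\}]$ and to $Q[D]$. The parameters $\varepsilon$ and $\mu$ are always small enough to make all probabilities positive.

**Parity devices.** These follow constructions of Shpitser and Pearl (2006) and Evans (2018). Let $R$ be connected, let $J\subseteq R^+$ be a *label*, and let $R_0\subseteq R$ be a set of nodes that each have a child in $R$. Put independent fair hidden signs $u_e$ on the edges of a bidirected spanning tree of $R$. Give each $r\in R$ a new sign $\tau_r$ with conditional probability
$$\tfrac12\Big(1+\mu_r\tau_r+\lambda_r\tau_r\varphi_r\prod_{e\ni r}u_e\Big).$$
All the $\lambda_r$ but one equal $1/2$, and the last is chosen so that $\prod\lambda_r=\varepsilon$.

The $\varphi_r$ are products of signs. For each $v\in J$, put $\sigma_v$ into one $\varphi_r$, where $r$ is $v$ or a child of $v$. For each $v\in R_0$, put $\tau_v$ into one $\varphi_r$, where $r$ is a child of $v$.

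Expand the product over $r$ and average over the $u_e$. A term survives only if the set of nodes supplying the third summand contains both ends or neither end of every tree edge. That set must be $\emptyset$ or $R$. The device thus contributes to $Q[V\cup\{S\}]$ a constant multiple of
$$\prod_{r\in R}(1+\mu_r\tau_r)+\varepsilon\chi_J\prod_{r\in R\setminus R_0}\tau_r.\tag{3}$$
If $R\subseteq D$, it contributes the same factor to $Q[D]$. If $R\not\subseteq D$, only the empty set survives in $Q[D]$, so **$Q[D]$ is free of $\varepsilon$**. Unless stated otherwise, $R_0=\emptyset$ and all $\mu_r=0$.

**Wires.** Let $w_0$ be a sign on $r_0$, and let $r_0\to\dots\to r_\ell$ be a directed path in $V$. Put $g_j(w)=1+2^j\mu w$. For $1\le j\le\ell$, give $r_j$ a new sign $w_j$ with conditional probability
$$\tfrac12\big(1+\tfrac12w_{j-1}w_j\big)\,\frac{g_j(w_j)}{g_{j-1}(w_{j-1})}.$$
These probabilities sum to one over $w_j$. They form a Doob transform of a chain of noisy copies. For $j\ge1$, multiplying the first $j$ of them, summing over $w_1,\dots,w_{j-1}$ and setting $w_j=1$ gives a constant multiple of
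$$\frac{1+2^{-j}w_0}{1+\mu w_0}.\tag{4}$$
We use two kinds of wire.

A *reporting wire* has $\mu=0$ and follows a path in $D$ up to its first node in $O$. Every node of $D$ has such a path, possibly of length zero. Put a parity device on a piece $F$, and attach to each $\tau_r$ a reporting wire, of length $j_r$. By (3) and (4), eliminating these signs leaves in the target a constant multiple of
$$1+\varepsilon\beta\chi_J,\qquad\beta=\prod_{r\in F}2^{-j_r}>0.\tag{5}$$
This includes the nodes with $j_r=0$, for which $\tau_r$ is fixed at $+1$.

A *masking wire* starts in $A\setminus\{S\}$ and ends at a parent $r_\ell$ of $S$. It also puts on $S$ a sign that equals $+1$ with probability $1/(2g_\ell(w_\ell))$. By telescoping, its contribution to $Q[V\cup\{S\}]$ is $1/(1+\mu w_0)$ times a factor free of $\mu$.

**Masked devices.** Let $H$ be connected and let $J\subseteq H^+$. Let $F\subseteq H\setminus\{S\}$, possibly empty, be such that every node of $H\setminus F$ lies in $A$ or has a child in $H$. Put
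$$R_0=H\setminus(F\cup A),\qquad R_1=(H\cap A)\setminus(F\cup\{S\}).$$
The *masked device* $(H,F,J)$ is the parity device on $H$ with label $J$ and this $R_0$, with $\mu_r=0$ outside $R_1$, together with a masking wire of parameter $\mu_r$ on each $\tau_r$, $r\in R_1$.

If $S\in H$, then $\tau_S=1$ in the data. Also $\tau/(1+\mu\tau)=(\tau-\mu)/(1-\mu^2)$ for every sign $\tau$. With all other devices held fixed, (3) therefore gives
$$p\propto p_0\cdot\Big(1+\varepsilon\chi_J\prod_{r\in F}\tau_r\prod_{r\in R_1}\frac{\tau_r-\mu_r}{1-\mu_r^2}\Big),\tag{6}$$
where $p_0$ depends on neither $\varepsilon$ nor $(\mu_r)$. Every choice of $(\mu_r)$ thus gives a submodel in $\varepsilon$ through the same $p_0$.

Fix a small $\mu_*>0$. Take the $2^{|R_1|}$ submodels with $\mu_r=\eta_r\mu_*$, $\eta_r=\pm1$, and give them the weights
$$c_\eta=\prod_{r\in R_1}\frac{-\eta_r(1-\mu_*^2)}{2\mu_*}.$$
Summing one coordinate at a time shows that, for any reals $z_r$,
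$$\sum_\eta c_\eta\prod_{r\in R_1}\frac{z_r-\eta_r\mu_*}{1-\mu_*^2}=1.\tag{7}$$
Applying (7) to (6) proves the first claim below. The second follows from the observation after (3).

**Lemma 2.** *The weighted sum of the scores of the masked device $(H,F,J)$ is $\chi_J\prod_{r\in F}\tau_r$ plus a constant. If $H\not\subseteq D$, all its slopes are zero.*

We next make the query sensitive to a given node of $K$.

**Lemma 3.** *For each $k\in K$ there is a fixed collection of devices, called a background for $k$, that leaves in the target a positive weight $\omega(\sigma)$ satisfying*
$$\Delta\langle\sigma_k\rangle\ne0,\qquad\text{where }\ \langle f\rangle=\frac{\sum_{\sigma_N}f\,\omega}{\sum_{\sigma_N}\omega}.$$

*Proof.* Let $K'$ be the set of nodes of $N$ in the block of $k$. Call two nodes *neighbors* if both lie in the scope of one piece of this block. By the definition of linking, $K'$ has a spanning tree of neighbor pairs, and the scope of every piece of the block meets $K'$. Since the block is active, each $t\in T$ has a neighbor $k_t\in K'$. By (5), for all small $a,b,d$ we can realize
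$$\omega=(1+d\sigma_k)\prod_{\text{tree edges }ij}(1+a\sigma_i\sigma_j)\prod_{t\in T}(1+b\sigma_t\sigma_{k_t}).$$

The quantity $\Delta\langle\sigma_k\rangle$ is a rational function of $(a,b,d)$. Evaluate this function at $a=1$, $b=\tanh b'$ and $d=\tanh d'$, where its denominators are positive. Only configurations in which all $\sigma_i$, $i\in K'$, agree then have nonzero weight. So
$$\Delta\langle\sigma_k\rangle=\Delta\tanh\Big(d'+b'\sum_{t\in T}\sigma_t\Big)=(2b')^{|T|}\big(\tanh^{(|T|)}(d')+o(1)\big)$$
as $b'\to0$. No derivative of $\tanh$ vanishes identically. The rational function is therefore not identically zero, and it is nonzero at some arbitrarily small $(a,b,d)$. □

#### The three obstructions

**Case 1: (C1) fails.** Let $H$ be a selection hedge for a piece $F\subseteq B$.

If $F^+$ contains a node $k\in K$, take $J=\{k\}$ and install a background for $k$. Otherwise $F$ is an active block by itself, and we take $J=T$ and $\omega=1$. In both cases $J\subseteq F^+$ and $\Delta\langle\chi_J\rangle\neq0$.

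Install the masked device $(H,F,J)$, and attach reporting wires to the $\tau_r$ with $r\in F$. Since $F$ is a maximal connected subset of $D$, we have $H\not\subseteq D$. Lemma 2 gives a combination of submodels with slope zero and with score $\chi_J\prod_F\tau_r$, up to a constant.

Now build one more submodel on the same measured signs. Keep the background and the wires, with all $\mu_r=0$. Let the $\tau_r$ with $r\in H\setminus F$ be independent and fair. Generate the $\tau_r$ with $r\in F$ by a parity device on $F$ with label $J$.

This submodel has the same $p_0$ and, up to a constant, the same score as the combination. The signs $\tau_r$ outside $F$ and their wires contribute only a constant factor to the target. By (5), the slope is $\beta\,\Delta\langle\chi_J\rangle\ne0$. Lemma 1 applies.

**Case 2: (C2) fails.** Let $k\in K$ have a child $v\in A\setminus D$. Install a background for $k$ and the masked device $(\{v\},\emptyset,\{k\})$. Lemma 2 gives a combination with slope zero and with score $\sigma_k$, up to a constant.

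For one more submodel, set the parameters of the masked device to zero and give $\sigma_k$ mean $\varepsilon$. Then $p\propto p_0(1+\varepsilon\sigma_k)$, and the slope is $\Delta\langle\sigma_k\rangle\neq0$. Lemma 1 applies.

**Case 3: (C2) holds and (C3) fails.** Let $L$ be inner and $E$ outer, with $T\subseteq L^+\cap E^+$. Install both masked devices $(L,\emptyset,T)$ and $(E,\emptyset,T)$. Vary one at a time, keeping the parameters of the other at zero.

All the resulting submodels have the same $p_0$. By Lemma 2, both weighted combinations have score $\chi_T$ up to a constant, and the one for $E$ has slope zero. It remains to compute the slope for $L$.

The piece containing $L$ has $T$ in its scope, so $L\subseteq B$. For this device, $R_0=\emptyset$ and $R_1=L$. Each $r\in L$ is of one of two types.

* If $r\in O$, then $\tau_r=1$ in the target, and its wire contributes a constant. Put $z_r=1$.
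* If $r\in K$, follow the path of its wire towards $S$. By (C2), the successor of a node of $K$ on this path lies in $D$, hence in $B$, and hence in $K$ or in $O\cap D$. Since $S\notin D$, the path stays in $K$ until it reaches $O\cap D$, at some step $j\ge1$. The sign $w_j$ is fixed at $+1$ in the target, so the rest of the wire contributes a constant. The wire therefore contributes (4). Put $z_r=2^{-j}$.

Multiply (3) by these contributions and sum over the $\tau_r$ with $r\in L\cap K$. The target is proportional to
$$1+\varepsilon\chi_T\prod_{r\in L}\frac{z_r-\mu_r}{1-\mu_r^2}.$$
By (7), the weighted slope is $\Delta\chi_T=2^{|T|}\ne0$. Lemma 1 applies, which completes the proof. □

### Theorem 2

We first check the identities. Step 1 follows from (Q2), because $A$ contains the parents of its members. For the same reason, $Q[H\cap A]$ depends only on variables in $A$.

In step 2, put $H_j=(H\cap A)\cup\{v_1,\dots,v_j\}$. Then (Q2) gives $\rho^{(j)}=Q[H_j]/Q[H\cap A]$. For $v_j\in H'$, (Q1) gives
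$$\frac{\rho^{(j)}}{\rho^{(j-1)}}=\frac{Q[H_j\cap H']}{Q[H_{j-1}\cap H']}.$$
The product of these ratios telescopes to $Q[H']/Q[H'\cap A]$, as required. Step 3 follows from (Q2), since $H''\cap A=H'\cap A$.

Next let $H^*$ be a selection hedge contained in the current $H$. It survives step 2 because it is connected and contains $F$. It survives step 3 because, by acyclicity, following children within $H^*$ leads to $F\cup A$. So the procedure fails if a selection hedge exists.

Conversely, the final set $H$ is connected and contains $F$, and each of its nodes outside $F\cup A$ has a child in $H$. If $H\neq F$, it is a selection hedge.

Each round needs $O(|V|+m)$ graph operations, and every round but the last removes a node. There are at most $|V|$ pieces. Computing the scopes and blocks, and testing (C2) and (C3), fit within the stated bound. □

### Corollary 1

Sufficiency is immediate. For necessity, suppose that the causal query satisfies (C1)–(C3). A directed path from $X$ to $Y$ has its interior in $N$, so the block of $Y$ is active and $Y\in B$.

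Let $W$ be the set of ancestors of $O$ in $G$. Then $W=D\cup An(X)\subseteq D\cup A$. By (C1), no bidirected edge joins $B$ to $W\setminus B$. Hence
$$P(w)=Q[B]\,Q[W\setminus B],\qquad Q[D]=Q[B]\,Q[D\setminus B].$$
The node $Y$ has no child in $W$. By (C2), all children in $W$ of nodes of $K$ lie in $B$. In both products, the second factor is therefore free of $K\cup\{Y\}$, while $Q[B]$ depends only on $K\cup O$.

It follows that $P(x,y,c)$ and $P(y,c\mid do(x))$ each equal $\sum_KQ[B]$ times a function free of $y$. Normalizing over $y$ gives $P(y\mid x,c)=P(y\mid do(x),c)$. The two odds ratios then coincide, so the observational one is regularly recoverable too. □

### Theorem 3

**(i)** Since $I=\emptyset$, the set $D$ contains the ancestors of its members. A directed path that leaves $D$ never returns.

Suppose (C2) fails, with $k\in K$ a parent of $v\in A\setminus D$. Install a background for $k$. Give $\sigma_k$ mean $\mu$, and attach to it a masking wire along a path to $S$ that begins with $k\to v$. The wire cancels the factor $1+\mu\sigma_k$, so $p$ is free of $\mu$. The wire generates no sign in $D$, so $\partial_\mu\theta|_0=\Delta\langle\sigma_k\rangle\neq0$. Hence $p$ does not determine $\theta$.

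Suppose (C1) fails, with a selection hedge $H$ for $F\subseteq B$. Choose an edge $r\leftrightarrow v$ with $r\in F$ and $v\in H\setminus F$. Then $v\notin D$. Following children within $H$ from $v$ never reaches $F$, so it reaches $A$. Thus $v\in A\setminus D$.

Choose $J$ and $\omega$ as in Case 1. Install a parity device on $F$ with label $J$, a fixed small $\varepsilon\neq0$, and reporting wires. Put a hidden sign $w_0$ of mean $\mu$ on the edge $r\leftrightarrow v$, and multiply $\varphi_r$ by $w_0$. Regarding this hidden variable as a parent of $v$, attach to $w_0$ a masking wire along a path through $v$ to $S$.

Again $p$ is free of $\mu$. By (5), the target is proportional to $\sum_{\sigma_N}\omega\,(1+\mu\varepsilon\beta\chi_J)$. So $\partial_\mu\theta|_0=\varepsilon\beta\,\Delta\langle\chi_J\rangle\neq0$, and $p$ does not determine $\theta$.

The remaining claims follow from Theorem 1, because the scope of every c-component of $A$ is contained in $A$.

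**(ii)** The inner component $\{Y\}$ and the outer component $\{W_1,W_2\}$ both have $X$ and $Y$ in their scopes. So (C3) fails, and the OR is not regularly recoverable.

Put $b=Q[\{W_1,W_2\}]$. By (Q2), $\sum_{w_2}b$ is free of $y$ and $\sum_{w_1}b$ is free of $x$. At a fixed value of $W_3$,
$$p=P(x,y)\,b(w_1,w_2,x,y)\,f(w_1)\,g(w_2)$$
for positive functions $f$ and $g$. If a second model, marked by primes, has the same $p$, then
$$P(x,y)\,b\,\frac{f(w_1)}{f'(w_1)}=P'(x,y)\,b'\,\frac{g'(w_2)}{g(w_2)}.$$
Sum over $w_1$ and $w_2$. The left side becomes $P(x,y)$ times a positive function of $x$. The right side becomes $P'(x,y)$ times a positive function of $y$. Hence $P$ and $P'$ have the same odds ratio. □

[^1]: A DAG with arbitrary hidden nodes is handled through its latent projection. Facts (Q1) and (Q2) still hold, and the models in our necessity proofs can be realized in the DAG by letting hidden nodes relay values.

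[^2]: The sufficiency part of the earlier theorem also needs positivity. Without it, $W$ could be an exact copy of $X$ in $X\to Y\to S\leftarrow W\leftarrow X$, and selection could then depend arbitrarily on $(X,Y)$.
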